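# Bayesian Causal Conclusions that Flip Exponentially Often and Priors that Prevent It

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consistent method of causal discovery can be forced to reverse the orientation of an edge as its sample grows. Kelly and Mayo-Wilson proposed that methods be judged by how few such retractions they make. On $d$ linear Gaussian variables, about $d^2/2$ retractions suffice. We prove that Bayesian conditioning, with *any* prior that has positive continuous parameter densities, can be made to reverse a single strong edge $2^{\lfloor d/2\rfloor-2}-1$ times on samples from one fixed distribution. Each reversal runs from near certainty to near certainty and occurs with chance arbitrarily close to one. The same holds for the BIC score and for greedy equivalence search. We then prove that conditioning itself is not at fault: any such prior can be reweighted so that its posterior remains consistent and retracts only $O(d^4)$ times throughout a prescribed compact set of distributions.

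## 1 Introduction

Causal conclusions drawn from observational data come with no useful error bound at any fixed sample size (Robins et al. 2003). Kelly and Mayo-Wilson (2010a) showed that they are also unstable. Each additional variable gives nature an opportunity to make a consistent method reverse its verdict on whether $X$ causes $Y$. They turned that fact into a standard of evaluation: a good method converges to the truth with few *retractions in chance*. They argued that a preference for simple graphs is what achieves this, and cited the score-based GES algorithm as nearly optimal in their simulations.

How well do score-based and Bayesian methods actually meet the standard? There is a natural benchmark. A learner who is told of true dependencies one at a time needs only $\binom d2$ changes of mind to find a network on $d$ variables (Schulte et al. 2007), and cautious testing transfers that bound to random samples. One would expect BIC to meet the benchmark too. Its penalty per observation falls as the sample grows, so, if sampling noise is ignored, it changes its mind only to adopt a graph with more edges.

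That expectation is wrong by an exponential factor. Our first result, the **exponential flipping theorem**, applies to every regular Bayesian prior, to exact maximization of BIC and related scores, and to GES. For each of them there is an open set of distributions on which the conclusion alternates between $X\to Y$ and $X\leftarrow Y$ at least $2^{\lfloor d/2\rfloor-2}-1$ times. With forty variables that is 262,143 reversals, against a benchmark of 780. Sampling noise causes the reversals, yet they are predictable: they occur at sample sizes that can be named in advance, in nearly every repetition of the study. For BIC, we show that the exponent is correct up to a logarithmic factor.

Our second result, the **efficient prior theorem**, shows that a Bayesian can avoid the exponential cost. The prior must rank theories of equal complexity and discount, very heavily, parameter values at which a theory resembles a higher-ranked rival. With a suitable ranking, total retractions are $O(d^4)$.

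Several lines of work are related. The Ockham efficiency theorem of Kelly and Mayo-Wilson (2010b) allows methods to be random, but its data are discrete, error-free reports. Genin and Kelly (2017) and Genin (2018) develop the statistical theory of verification and of nearly monotone convergence. Posteriors are known to choose erratically and overconfidently among equally wrong models (Berk 1966, Yang and Zhu 2018, Oelrich et al. 2020). Our construction exploits that phenomenon, and makes the winning causal answer nearly deterministic at each of exponentially many scales. Hart and Rinott (2022) give examples in which an expected posterior rises and falls several times. Priors that vanish near rival models are the *non-local* priors of Johnson and Rossell (2010), applied to DAGs by Altomare et al. (2013). We know of no earlier superpolynomial lower bound, or polynomial upper bound, on the retractions in chance of a Bayesian causal learner.

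## 2 Causal Questions and Retractions

Fix $d$ jointly Gaussian variables with mean zero, and identify their distribution with its covariance matrix $\Sigma$. Let $\mathbf P$ be the set of positive definite matrices. For a directed acyclic graph (DAG) $G$, let $|G|$ be its number of edges and $IG$ the set of conditional independence statements it entails. Let $\mathbf P_G$ be the relatively closed subset of $\mathbf P$ on which those statements hold. It is parametrized by edge coefficients and error variances. A matrix is **faithful** to $G$ if it satisfies exactly the statements in $IG$. A **pattern** is a class of DAGs with the same $IG$.

We use three standard facts.

- Two DAGs have the same pattern if and only if they have the same adjacencies and unshielded collisions (Verma and Pearl 1990).
- If $IG'\subsetneq IG$, then $|G'|>|G|$ (Chickering 2002).
- Lebesgue almost every parameter value for $G$ is faithful to $G$ (Spirtes et al. 2000).

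The **pattern question** asks for the pattern to which $\Sigma$ is faithful. The **edge question** asks whether that pattern makes $X\to Y$ **essential** (present in all its members), makes $X\leftarrow Y$ essential, leaves the edge unoriented, or omits it.

A **method** $M$ assigns to each i.i.d. sample a probability distribution over answers. An ordinary method uses point masses, and a Bayesian uses the posterior. The method is **consistent** if, at every faithful $\Sigma$, the mass on the true answer tends to one in probability. Let $a_n(T)$ be the expected mass on answer $T$ at sample size $n$. The **retractions in chance** of $M$ are

$$r(M,\Sigma)=\sum_n\sum_T\max\{0,\ a_n(T)-a_{n+1}(T)\}.$$

For ordinary methods this is the definition of Kelly and Mayo-Wilson (2010a), and it is at most the expected number of changes of mind. Merging answers cannot increase $r$. We therefore prove lower bounds for the edge question and upper bounds for the pattern question.

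Write $\hat\Sigma_n$ for the matrix of sample second moments and $\hat\rho$ for sample partial correlations. The benchmark is a routine statistical version of the bound of Schulte et al. (2007).

**Proposition 1.** *For each $\epsilon>0$, some consistent method for the pattern question has $r(M,\Sigma)\le\binom d2+\epsilon$ at every faithful $\Sigma$.*

**Proof:** Given $\alpha>0$, choose $\tau_n\downarrow0$ so that, for every $\Sigma$, the chance that some $\hat\rho$ errs by more than $\tau_n$ is at most $\alpha n^{-3}$. (Set undefined correlations to zero.) This is possible because the law of $\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2}$ does not depend on $\Sigma$, and all the errors are $O(t)$ when that matrix is within $t$ of the identity.

Mark an independence statement when its $|\hat\rho|$ exceeds $3\tau_n$, and lift the mark only when $|\hat\rho|\le\tau_n$. Start with the empty graph. Output $G$ when the unmarked statements are exactly $IG$, and otherwise repeat the last output.

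Let $\Lambda$ be the last $n$ at which the error bound fails, or zero if it never does. Then $\Pr(\Lambda>0)\le\mathbb E\Lambda\le2\alpha$. After time $\Lambda$, true statements are unmarked, new marks are permanent, and every false statement is eventually marked for good. So the method is consistent. If $\Lambda=0$, marks only accumulate, so every change of mind adds edges. In any case, the number of changes is at most $\Lambda$ plus twice the number of statements. Take $\alpha$ small. ⊣

## 3 Scores and Posteriors

The likelihood of $B\in\mathbf P$ is proportional to $\exp(-nD(\hat\Sigma_n\|B))$, where

$$D(A\|B)=\tfrac12\left(\operatorname{tr}B^{-1}A-d-\log\det B^{-1}A\right).$$

The divergence of $A$ from a DAG is

$$D_G(A)=\min_{B\in\mathbf P_G}D(A\|B)=\tfrac12\Big(\sum_V\log\operatorname{var}_A(V\mid \mathrm{pa}_GV)-\log\det A\Big).\tag{1}$$

The **score** of $G$ is $s_n(G)=-2nD_G(\hat\Sigma_n)-\lambda_n|G|$, which depends only on the pattern. Call the penalty **standard** if $\lambda_n\to\infty$ and, for large $n$, $\lambda_n$ is nondecreasing and $\lambda_n/\sqrt n$ is nonincreasing. BIC is the case $\lambda_n=\log n$. By (1), adding an edge $V\to V'$, where $V'$ already has parents $S$, lowers $2nD_G$ by the **gain**

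$$g(V,V'\mid S)=-n\log\left(1-\hat\rho^2(V,V'\mid S)\right).$$

**Exact search** outputs a pattern of highest score. **GES** (Chickering 2002) starts from the empty pattern. It repeatedly moves to the best pattern obtainable by adding an edge to a member of the current one, as long as the score rises, and then does the same with deletions.

A prior is **regular** if every pattern has positive probability and, given any DAG of positive probability, the parameters have a positive continuous density. The usual conjugate priors are regular, however strongly they favor sparse graphs. We need a uniform form of the approximation of Schwarz (1978).

**Proposition 2.** *For each regular prior and compact $\mathbf K\subset\mathbf P$ there is a constant $C$ such that, whenever $\hat\Sigma_n\in\mathbf K$, twice the log posterior odds of any two patterns is within $C$ of the difference of their BIC scores.*

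**Proof:** Let $\theta=(\beta_V,\omega_V)_V$ list the coefficients and error variances of $G$, and let $\hat\theta$ be their regression values under $A\in\mathbf K$. Then

$$D(A\|B_\theta)-D_G(A)=\frac12\sum_V\left[\frac{\hat\omega_V+(\beta_V-\hat\beta_V)^\top A_{\mathrm{pa}V}(\beta_V-\hat\beta_V)}{\omega_V}-1-\log\frac{\hat\omega_V}{\omega_V}\right].$$

Uniformly in $A$, this is at least a positive multiple of $\min\{1,\|\theta-\hat\theta\|^2\}$, and near $\hat\theta$ it is at most a multiple of $\|\theta-\hat\theta\|^2$. The prior density is bounded above and below near $\hat\theta$. So the integrated likelihood is within constant factors of $n^{-(d+|G|)/2}e^{-nD_G(A)}$. Sum over the DAGs in each pattern. ⊣

## 4 Nearly Tied Explanations

Kelly and Mayo-Wilson orient an edge by attaching one weak cause to a complete graph, and they use a new weak cause for each flip. We use just one. When a weak cause $Z$ is attached to a vertex $H$, every choice of the other parents $S$ of $H$ yields a different pattern with the same number of edges. We will arrange for the scores of those patterns to be, in effect,

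$$x_S-t\|x_S\|^2.$$

Here $x_S$ is a Gaussian regression residual, $\|\cdot\|$ is standard deviation, and $t$ grows like $\sqrt n$. Large residuals lose through the second term. Very small ones get too little help from the first. So the winner has a residual of intermediate size, and that size shrinks as $t$ grows. The next proposition makes the successive winners count in binary.

Say that $S$ is **right for** $k$ if $S\cap\{X,Y\}$ is $\{X\}$ when $k$ is even and $\{Y\}$ when $k$ is odd. Otherwise $S$ is **wrong for** $k$.

**Proposition 3.** *Let $m\ge1$, $\epsilon>0$ and $0<\rho_0<1$. Let $\mathcal R$ be a set of at least $2m+2$ variables that includes $X$ and $Y$, and let $U$ be a further variable. There are numbers $\beta>0$ and $0<t_0<\dots<t_{2^m-1}$ and a nonsingular centered Gaussian law for $(U,\mathcal R)$ such that:*

1. *no partial correlation vanishes, and the correlation of $X$ and $Y$ is within $\epsilon$ of $\rho_0$;*
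2. *if $x_S$ is the residual of $U$ regressed on $S\subseteq\mathcal R$, then for each $k$, with probability greater than $1-\epsilon$,*

$$\max_{S\text{ right for }k}\left(x_S-t_k\|x_S\|^2\right)>\beta+\max_{S\text{ wrong for }k}\left(x_S-t_k\|x_S\|^2\right).\tag{2}$$

**Proof:** We begin with a singular law. Let $U=U_0,U_1,\dots,U_{m+1}$ be independent standard normals. For $1\le i\le m+1$, let $\mathcal R$ contain the pair

$$U_{i-1}-a_iU_i,\qquad U_{i-1}-b_iU_i.$$

The first pair is $X,Y$. Any remaining variables are independent standard normals. Choose $a>0$ with $(1+a^2)^{-1/2}=\rho_0$, let $q>0$ be small, and put

$$(a_i,b_i)=\begin{cases}(a,\ aq)&i=1,\\ (1,\ q^{2^{i-1}})&2\le i\le m,\\ (q^{2^m},\ -q^{2^m})&i=m+1.\end{cases}$$

The correlation of $X$ and $Y$ tends to $\rho_0$ as $q\to0$.

Given $S$, let $j$ be the largest number such that $S$ contains exactly one variable from each of the first $j$ pairs. Write these variables as $U_{i-1}-c_iU_i$. If $S$ contains both members of pair $j+1$, then its span contains $U_j$, and hence $U_0$, so $x_S=0$. Otherwise the rest of $S$ is independent of $U_0,\dots,U_j$. The orthogonal complement of the $j$ chosen variables in the span of $U_0,\dots,U_j$ is generated by

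$$y=\sum_{i=0}^jc_{i+1}\cdots c_j\,U_i,\qquad\text{so}\qquad x_S=c_1\cdots c_j\,\frac{y}{\|y\|^2}.$$

Here $1\le\|y\|\le C$, with $C$ independent of $q$. There are two cases.

- If $j\le m$, then $\|x_S\|$ is at least a constant times $q^{2^m-1}$.
- If $j=m+1$, then $c_1\cdots c_j=\pm h_l$, where $h_l=aq^{2^m+l}$ and the binary digits of $l$ record which of $b_1,\dots,b_m$ were chosen. Call $l$ the *index* of $S$. As $q\to0$, we have $x_S/h_l\to\pm U_{m+1}$.

Every index $0\le l<2^m$ occurs with both signs, and a set of index $l$ is right for $l$.

Put $t_k=\sqrt q/h_k$, and consider

$$\frac{x_S-t_k\|x_S\|^2}{h_k}=\frac{x_S}{h_k}-\sqrt q\left(\frac{\|x_S\|}{h_k}\right)^2$$

as $q\to0$. For sets of index $k$ it tends to $\pm U_{m+1}$. For sets of larger index, or with $x_S=0$, it tends to zero. For all other sets, $\|x_S\|/h_k$ is at least a constant times $1/q$, so it tends to $-\infty$ in probability. After division by $h_k$, the first maximum in (2) is therefore at least $|U_{m+1}|+o_P(1)$, and the second is at most $o_P(1)$. Fix $q$ small, and then $\beta$ small, so that (2) has probability greater than $1-\epsilon$ for every $k$.

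Now add independent noise of variance $\kappa$ to each variable in $\mathcal R$. The joint law becomes nonsingular. The regression coefficients $(\operatorname{cov}S+\kappa I)^{-1}\operatorname{cov}(S,U)$ converge to least squares coefficients as $\kappa\to0$, because $\operatorname{cov}(S,U)$ lies in the range of $\operatorname{cov}S$. So the residuals converge in mean square to the old ones. The inequality in (2) is strict, so its probability still exceeds $1-\epsilon$ for small $\kappa$. Finally, among nonsingular covariances the law of the residuals varies continuously, and those with no vanishing partial correlation are dense. One more small perturbation completes the proof. ⊣

## 5 Exponential Flipping Theorem

**Theorem 1** (Exponential Flipping). *Let $d\ge6$, $m=\lfloor d/2\rfloor-2$, $\epsilon>0$ and $0<\rho_0<1$. There is a compact set $\mathbf K\subset\mathbf P$ with the following property. Let $M$ be the posterior of any regular prior, or exact search or GES with any standard penalty. Then there are a nonempty open set $\mathbf O\subset\mathbf K$ of faithful matrices and sample sizes $n_0<\dots<n_{2^m-1}$, with $n_0$ as large as desired, such that for every $\Sigma\in\mathbf O$:*

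1. *the correlation of $X$ and $Y$ is within $\epsilon$ of $\rho_0$;*
2. *at sample size $n_k$, with chance greater than $1-\epsilon$, $M$ puts mass greater than $1-\epsilon$ on the answer $X\to Y$ if $k$ is even, and on $X\leftarrow Y$ if $k$ is odd.*

*Consequently $\sup_\Sigma r(M,\Sigma)\ge2^{\lfloor d/2\rfloor-2}-1$ for the edge question.*

**Proof:** Take $(U,\mathcal R)$ from Proposition 3, with $|\mathcal R|=d-2$. In the Bayesian case, let the penalty be that of BIC. For a large integer $N$, put

$$\eta=\lambda_N^{-1/4},\qquad c=2\sqrt{\lambda_N/N},\qquad b=\frac{1-t_0\eta}2,\qquad n_k=\left\lceil Nt_k^2/t_0^2\right\rceil.$$

With new independent standard normals $E_1,E_2$, define

$$H=E_1+\eta U,\qquad Z=E_2+c(E_1+b\eta U).$$

The observed variables are $Z$ and those in $\mathcal W=\mathcal R\cup\{H\}$. The variable $U$ serves only to specify their covariance. As $N\to\infty$, that covariance converges to a nonsingular matrix that does not depend on $M$. Let $\mathbf K$ be a compact neighborhood of the limit.

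Fix $k$, write $n=n_k$ and $J=nc^2$, and let $N\to\infty$. Since the penalty is standard,

$$c=O(\eta^2),\qquad n^{-1/2}=o(c),\qquad \sqrt J\sim\frac{2t_k}{t_0\eta^2},\qquad 4\lambda_n\le J=O(\lambda_n).$$

*Step 1: the gains of the edge between $Z$ and $H$.* Given $S\subseteq\mathcal R$, the residuals of $H$ and $Z$ are $E_1+\eta x_S$ and $E_2+c(E_1+b\eta x_S)$. Writing $v=\eta^2\|x_S\|^2$, their correlation is

$$\rho_S=\frac{c(1+bv)}{\sqrt{(1+v)(1+c^2+c^2b^2v)}}=\frac c{\sqrt{1+c^2}}\left(1-\tfrac12t_0\eta^3\|x_S\|^2+O(\eta^4)\right).$$

Hence

$$\sqrt n\,\rho_S=\sqrt{J/(1+c^2)}-\eta t_k\|x_S\|^2+o(\eta).$$

Let $h$ and $z$ be the two residuals, standardized. Partial correlation is a smooth function on $\mathbf P$, and its Taylor expansion shows that $\hat\rho_S-\rho_S$ is the sample mean of $zh-\rho_S(z^2+h^2)/2$, up to $O_P(1/n)$. That variable differs from $E_1E_2+\eta E_2x_S$ by a centered variable with standard deviation $O(\eta^2)$. Let $\xi_S$ be $\sqrt n$ times the sample mean of $E_2x_S$. Then

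$$\sqrt n\,\hat\rho_S=\zeta+\eta\left(\xi_S-t_k\|x_S\|^2+o_P(1)\right),\tag{3}$$

where $\zeta=\sqrt J(1+o_P(1))$ does not depend on $S$. In particular,

$$g(Z,H\mid S)=J(1+o_P(1)).\tag{4}$$

By the central limit theorem, $(\xi_S)_S$ converges in law to $(x_S)_S$. So (2) and (3) imply that, on an event whose chance has lower limit above $1-\epsilon$, some right set $S$ satisfies $\sqrt n(\hat\rho_S-\hat\rho_{S'})\ge\beta\eta/2$ for every wrong set $S'$. On that event, apart from a vanishing chance,

$$g(Z,H\mid S)-g(Z,H\mid S')\ge n(\hat\rho_S^2-\hat\rho_{S'}^2)\ge\tfrac12\beta\eta\sqrt J\longrightarrow\infty.\tag{5}$$

*Step 2: the other gains.* We need three estimates.

(a) *For $V\in\mathcal R$ and $S\subseteq\mathcal W\setminus\{V\}$, we have $g(Z,V\mid S)=o_P(J)$.* Indeed, $Z=E_2+cH+c(b-1)\eta U$. The partial covariance of $H$ and $V$ given $S$ is zero if $H\in S$, and $O(\eta)$ otherwise. So $\hat\rho(Z,V\mid S)=O_P(c\eta+n^{-1/2})=o_P(c)$.

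(b) *For distinct $V,V'\in\mathcal W$ and any conditioning set $S$, we have $g(V,V'\mid S)/J\to\infty$ in probability.* First set $c=0$, so that $Z$ is irrelevant. Partial correlations within $\mathcal R$ then have nonzero limits. Also $\operatorname{cov}(H,V\mid S)=\eta\operatorname{cov}(U,V\mid S)$, which is a nonzero multiple of $\eta$. So all the correlations in question are at least a constant times $\eta$ in magnitude. Restoring $c$ and passing to the sample changes them by $O_P(c)$, and $c=o(\eta)$.

(c) *If $G_\circ$ is complete on $\mathcal W$ and isolates $Z$, then $2nD_{G_\circ}(\hat\Sigma_n)\le J(1+o_P(1))$.* The left side is $-n\log(1-\hat R^2)$, where $\hat R$ is the sample multiple correlation of $Z$ with $\mathcal W$. Since $E_2$ is independent of $\mathcal W$, we have $\hat R\le c(1+o(1))+O_P(n^{-1/2})$.

*Step 3: comparison of all DAGs.* For $S\subseteq\mathcal R$, let $G_S$ be complete on $\mathcal W$, with $S$ preceding $H$ and $\mathcal R\setminus S$ following it, and with the one further edge $Z\to H$. Put $\Delta(G)=s_n(G)-s_n(G_\circ)$. By (4),

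$$\Delta(G_S)=g(Z,H\mid S)-\lambda_n=J(1+o_P(1))-\lambda_n.$$

A DAG that is complete on $\mathcal W$ and has $H\to Z$ as its only other edge has the pattern of $G_\varnothing$. So any DAG whose pattern is not that of some $G_S$ falls under one of four cases.

- It omits an edge within $\mathcal W$. That edge can be added in some direction, and divergence is nonnegative, so $2nD_G$ is at least the gain of the edge. By (b) and (c), $\Delta(G)/J\to-\infty$.
- It is complete on $\mathcal W$ and isolates $Z$. Then $\Delta(G)=0$.
- It is complete on $\mathcal W$, and the sole neighbor of $Z$ is in $\mathcal R$. By (a), $\Delta(G)=o_P(J)-\lambda_n$.
- It is complete on $\mathcal W$, and $Z$ has at least two neighbors. By (c), $\Delta(G)\le J(1+o_P(1))-2\lambda_n$.

Since $4\lambda_n\le J=O(\lambda_n)$, in each case $G$ trails every $G_S$ by a margin that tends to infinity in probability.

Suppose that $X\in S$ and $Y\notin S$. In $G_S$, the triple $Z\to H\leftarrow X$ is an unshielded collision, whereas $Z\to H\to Y$ is unshielded and is not a collision. So every DAG with the same pattern contains $X\to H\to Y$ and, by acyclicity, $X\to Y$. The case $Y\in S$, $X\notin S$ is symmetric. Together with (5), this shows that, with chance whose lower limit exceeds $1-\epsilon$, the best pattern gives the answer required at stage $k$, and beats every pattern giving another answer by a diverging margin.

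*Step 4: the three methods.* This settles exact search. Proposition 2 settles the posterior, since $\hat\Sigma_n\in\mathbf K$ with chance tending to one.

Consider GES. While $Z$ is isolated and $\mathcal W$ is incomplete, some edge can be added within $\mathcal W$. By (4), (a) and (b), every such addition raises the score and beats every addition at $Z$, with chance tending to one. So GES reaches the pattern of $G_\circ$. That pattern contains every ordering of $\mathcal W$, so each $G_S$ is one addition away. GES therefore moves next to a global maximum, where it stays.

Fix $N$ so large that the conclusion holds for every $k$. The chances of these finitely many events are continuous in $\Sigma$, so the conclusion holds on an open set. Let $\mathbf O$ be its open dense subset on which no partial correlation vanishes. These matrices are faithful to the complete graph. Between $n_k$ and $n_{k+1}$, the expected mass on the answer of stage $k$ falls by more than $1-4\epsilon$. Since $\epsilon$ was arbitrary, the bound on retractions follows. ⊣

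Applying the theorem with $\epsilon2^{-m}$ in place of $\epsilon$ shows that a single growing sample exhibits the *entire* sequence of reversals with chance greater than $1-\epsilon$. For BIC, not much more can be forced.

**Proposition 4.** *There is $N_0$, depending only on $d$, such that the following holds for every $\Sigma$. Suppose that $N_0\le n_0<\dots<n_k$, that exact BIC search gives answer $T_j$ at sample size $n_j$ with chance greater than $3/4$, and that $T_j\ne T_{j+1}$ for $j<k$. Then $k\le2^{O(d\log d)}$.*

**Proof:** The law of $\sqrt n(\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2}-I)$ does not depend on $\Sigma$ and converges in total variation to a Gaussian law. So for $n\ge N_0$, the law of $\hat\Sigma_n$ is within $1/8$ of that of $\Sigma+t\Xi$, where $t=n^{-1/2}$ and $\Xi$ is a Gaussian matrix not depending on $n$. Along this line, any two consecutive answers $T_j,T_{j+1}$ both occur with probability greater than $1/4$. So for some value of $\Xi$, the selected pattern changes at least $k/4$ times on the interval of $t>0$ where $\Sigma+t\Xi\in\mathbf P$. Ties between patterns have chance zero, so we may break them as we like.

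By (1), the difference in $s_n/n$ between two DAGs, or between two parent sets for one vertex, is a multiple of $t^2\log t$ plus the logarithm of a rational function of degree $O(d^2)$. Its third derivative is rational of degree $O(d^2)$. By Rolle's theorem, the difference vanishes identically or has $O(d^2)$ zeros. Cut the interval at the isolated zeros of the at most $d4^d$ comparisons between parent sets. On each piece, each ordering of the variables has a fixed best DAG. Comparing those $d!$ candidates requires $O(d^2(d!)^2)$ further cuts per piece. The total is $2^{O(d\log d)}$. ⊣

## 6 Ranking the Theories

The proof of Theorem 1 works because a regular prior gives equally simple theories comparable weight, so that noise can decide among them. The remedy is to rank them. The ranking must be chosen with care, since nature could otherwise lead the learner through exponentially many theories in order of rank.

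List the patterns as $G_1,\dots,G_L$, and abbreviate $\mathbf P_{G_i}$ and $D_{G_i}$ by $\mathbf P_i$ and $D_i$. Put $D_{<i}=\min_{j<i}D_j$, with $D_{<1}=\infty$. Say that $i$ is a **record** for $A$ if $D_i(A)<D_{<i}(A)$.

**Proposition 5.** *The patterns can be listed in nondecreasing order of number of edges so that every $A\in\mathbf P$ has $O(d^4)$ records.*

**Proof:** We use Warren's bound: $s\ge p$ real polynomials of degree at most $q$ in $p$ variables realize at most $(8eqs/p)^p$ sign vectors in $\{-,0,+\}^s$ (Warren 1968, Goldberg and Jerrum 1995). Each conditional variance in (1) is a ratio of positive minors. So the sign of $D_i(A)-D_j(A)$ is that of a polynomial of degree at most $2d^2$ in at most $d^2$ variables. Since $L\le3^{d^2}$, the matrices in $\mathbf P$ induce only $2^{O(d^4)}$ rankings of the patterns by divergence. Break ties in each ranking in a fixed way.

Now order each block of patterns with the same number of edges uniformly and independently at random. Fix one ranking by divergence. A record must outrank its predecessors within its block. The events that the $j$th member of a block does so are independent, with probabilities $1/j$ (Rényi 1962). If $Q$ is the number of these events that occur, over all blocks, then

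$$\mathbb E\,2^Q=\prod_{\text{blocks}}\ \prod_{j\le\text{size}}(1+1/j)\le(L+1)^{\binom d2+1}=2^{O(d^4)}.$$

By Markov's inequality and a union bound, some ordering has $Q=O(d^4)$ for all rankings at once. ⊣

## 7 Efficient Prior Theorem

It remains to build a single prior whose posterior visits only records and almost never moves backward in the list.

**Theorem 2** (Efficient Prior). *There is an absolute constant $C_0$ with the following property. For every $d\ge2$, regular prior $\nu$ and compact $\mathbf K\subset\mathbf P$, there is a prior with the same null sets as $\nu$ whose posterior $M$ is consistent for the pattern question at every faithful distribution and satisfies*

$$r(M,\Sigma)\le C_0d^4\qquad\text{for all }\Sigma\in\mathbf K.$$

In particular, $\mathbf K$ may contain the set in Theorem 1, on which every regular prior retracts exponentially often.

**Proof:** List the patterns as in Proposition 5. View $\nu$ as a measure on pairs $(i,B)$ with $B\in\mathbf P_i$. Using Euclidean distance, define

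$$f_i(B)=\min\left\{\frac1N,\ \operatorname{dist}(B,\ \mathbf P_1\cup\dots\cup\mathbf P_{i-1})\right\},\qquad\gamma_i=12^i\,\Gamma,$$

with $f_1=1/N$. The new prior is proportional to

$$d\mu(i,B)=f_i(B)^{\gamma_i}\,d\nu(i,B).$$

A matrix faithful to $G_i$ lies in no earlier $\mathbf P_j$, by the second fact in Section 2. So $f_i>0$ almost everywhere, and the null sets are unchanged.

Let $\mathbf K'$ be a compact neighborhood of $\mathbf K$. Constants $C$ depend only on $d$, $\nu$ and $\mathbf K'$. We first choose $\Gamma\ge d^2$ large, then $N_1$ large, and last $N\ge N_1$ large. Steps 1–4 concern $n\ge N_1$ and $A\in\mathbf K'$, and hold *uniformly in $N$*. Write

$$\ell=\ell_n=\log\max\{n,N\}.$$

Let $\Phi_{n,A}$ be the measure $e^{-nD(A\|B)}d\mu(i,B)$, and let $\pi_{n,A}$ be its normalization. The posterior is $\pi_{n,\hat\Sigma_n}$.

*Step 1: each initial segment of the list has enough mass.* We claim that

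$$\Phi_{n,A}(\text{index}\le i)\ge\exp\Big(-n\min_{j\le i}D_j(A)-2\gamma_i\ell\Big).\tag{6}$$

Start from a pair $(j,B)$ attaining the minimum. If $B$ is at distance less than $e^{-\ell}$ from a point of an earlier model, move to that point and model, and repeat. After fewer than $L$ moves we reach a pair $(j',B')$ with $f_{j'}(B')\ge e^{-\ell}$. All these points lie in a fixed compact subset of $\mathbf P$.

Consider the ball of radius $e^{-\ell}/2$ about $B'$ in $\mathbf P_{j'}$. By regularity, its $\nu$-mass is at least $e^{-d^2\ell}/C$. On it, $f_{j'}\ge e^{-\ell}/2$. Also, $nD(A\|\cdot)$ exceeds its starting value by at most $Cne^{-\ell}\le C$. This gives (6), because $C+d^2\ell+\gamma_i(\ell+\log2)\le2\gamma_i\ell$ for large $\ell$.

*Step 2: the posterior demands a margin.* Call $(i,B)$ **good** at $(n,A)$ if

$$nD(A\|B)\le3\gamma_L\ell\qquad\text{and}\qquad nD(A\|B)\le nD_{<i}(A)-\Gamma\ell.$$

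We claim that

$$\pi_{n,A}(\text{not good})\le e^{-\Gamma\ell}.\tag{7}$$

The last pattern is complete, so $D_L=0$, and by (6) the total mass of $\Phi_{n,A}$ is at least $e^{-2\gamma_L\ell}$. Since $\mu$ has mass at most one, pairs violating the first condition have posterior mass at most $e^{-\gamma_L\ell}$.

Suppose $(i,B)$ meets the first condition but not the second. Then $f_i(B)\le e^{-\ell/3}$. For $n\le N$, this follows from $f_i\le1/N$. For $n>N$, both $B$ and a point of an earlier model have divergence at most $4\gamma_L(\log n)/n$ from $A$, so they are within $C\sqrt{\gamma_L(\log n)/n}\le n^{-1/3}$ of each other. Such pairs with index $i$ therefore have $\Phi_{n,A}$-mass at most

$$\exp\left(-\gamma_i\ell/3-nD_{<i}(A)+\Gamma\ell\right).$$

Divide by (6) for $i-1$, and use $\gamma_i=12\gamma_{i-1}$. Their posterior mass is at most $e^{-2\Gamma\ell}$. Summing over $i$ proves (7).

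*Step 3: noise is smaller than the margin.* Fix $\Sigma\in\mathbf K$. By Bernstein's inequality, $A=\hat\Sigma_n$ lies in $\mathbf K'$ and satisfies $\|A-\Sigma\|\le C\sqrt{(\log n)/n}$, except with chance at most $n^{-2}$. We have the identity

$$D(A\|B)-D(\Sigma\|B)=\tfrac12\operatorname{tr}\left[(B^{-1}-\Sigma^{-1})(A-\Sigma)\right]+D(A\|\Sigma).$$

Moreover,

$$\|B^{-1}-\Sigma^{-1}\|\le C\left(\sqrt{D(\Sigma\|B)}+D(\Sigma\|B)\right),$$

as one sees by applying $x-1-\log x\ge\frac14\min\{(x-1)^2,|x-1|\}$ to the eigenvalues of $B^{-1}\Sigma$. Both statements also hold with $A$ and $\Sigma$ exchanged.

Take $N_1$ so large that $\gamma_L\log n\le n$. It follows that every pair that is good at either $(n,A)$ or $(n,\Sigma)$ satisfies

$$n\,|D(A\|B)-D(\Sigma\|B)|\le\sigma\ell,\qquad\text{where }\sigma=C\sqrt\Gamma.$$

We choose $\Gamma$ so large that $2\le\sigma\le\Gamma/10$. By (7), the total mass of $\Phi_{n,A}$ is then at least $e^{-\sigma\ell}/2$ times that of $\Phi_{n,\Sigma}$. So every set $\mathcal E$ of pairs satisfies

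$$\pi_{n,A}(\mathcal E)\le e^{-\Gamma\ell}+2e^{2\sigma\ell}\pi_{n,\Sigma}(\mathcal E).$$

In particular,

$$\pi_{n,\Sigma}(\mathcal E)\le e^{-3\sigma\ell}\quad\Longrightarrow\quad\mathbb E\,\pi_{n,\hat\Sigma_n}(\mathcal E)\le4n^{-2}.\tag{8}$$

*Step 4: the posterior hardly moves backward.* Fix $i\ge2$, and put

$$p(n,A)=\pi_{n,A}(\text{index}\ge i),\qquad F_i(n)=\mathbb E\,p(n,\hat\Sigma_n).$$

Good pairs of index at least $i$ have divergence at most $D_{<i}(A)-\Gamma\ell_n/n$. All pairs of smaller index have divergence at least $D_{<i}(A)$. Passing from $n$ to $n'\ge n$, with $A$ fixed, multiplies weights by $e^{-(n'-n)D(A\|B)}$. So (7) gives

$$\frac{p(n',A)}{1-p(n',A)}\ \ge\ e^{\Gamma\ell_n(n'-n)/n}\ \frac{\max\{0,\ p(n,A)-e^{-\Gamma\ell_n}\}}{1-p(n,A)}.\tag{9}$$

Let $u$ be the first $n\ge N_1$ with $p(n,\Sigma)>e^{-3\sigma\ell_n}$, or infinity if there is none. By (8), $F_i(n)\le4n^{-2}$ for $N_1\le n<u$.

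Suppose that $u$ is finite, and let $n=u(1+s)$ with $s\ge s_0=10\sigma/\Gamma$. Then $(\Gamma-3\sigma)s\ge7\sigma$ and $\ell_n\le(1+s)\ell_u$. By (9),

$$\frac{p(n,\Sigma)}{1-p(n,\Sigma)}\ge\tfrac12e^{(\Gamma s-3\sigma)\ell_u}\ge e^{3\sigma\ell_n}.$$

So $1-F_i(n)\le4n^{-2}$, again by (8). Hence $F_i(n)-F_i(n+1)\le4n^{-2}$, except possibly when $u\le n<u(1+s_0)-1$. There are at most $us_0$ such exceptional steps.

For those steps we use the fact that the laws of $\hat\Sigma_n$ and $\hat\Sigma_{n+1}$ are within $C/n$ in total variation. To verify it, note that the Wishart density of $\hat\Sigma_n$ is proportional to $e^{-nD(A\|\Sigma)}(\det A)^{-(d+1)/2}$. This is an exponential family in $n$. The second derivative of its log normalizer is

$$\frac14\sum_{j=1}^d\psi_1\!\left(\frac{n+1-j}2\right)-\frac d{2n}=O(n^{-2}),$$

where $\psi_1(x)=x^{-1}+O(x^{-2})$ is the trigamma function. So consecutive laws have Kullback–Leibler divergence $O(n^{-2})$, and Pinsker's inequality applies.

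Inequality (9) also gives $p(n+1,A)\ge p(n,A)-e^{-\Gamma\ell_n}$ on $\mathbf K'$. Thus $F_i$ falls by at most $2n^{-2}+C/n$ at an exceptional step. The sum of all its decreases after $N_1$ is therefore at most

$$\delta=\sum_{n\ge N_1}4n^{-2}+Cs_0.$$

Since $s_0=O(\Gamma^{-1/2})$, we can choose $\Gamma$ and then $N_1$ so that $2L\delta\le1$.

*Step 5: total retractions.* The expected mass on pattern $i$ is $F_i-F_{i+1}$, where $F_1=1$ and $F_{L+1}=0$. After $N_1$, the decreases of $F_i$ sum to at most $\delta$, and the increases of $F_{i+1}$ to at most $1+\delta$. So each pattern contributes at most $1+2\delta$ to the retractions.

If $i$ is not a record for $\Sigma$, then no pair of index $i$ is good at $(n,\Sigma)$. By (7) and (8), its expected mass is at most $4n^{-2}$, so it contributes at most $\delta$. Retractions after $N_1$ thus total at most one more than the number of records, which is $O(d^4)$.

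It remains to treat $n\le N_1$. On every sample, the posterior odds against pattern 1 are at most $N^{\gamma_1-\gamma_2}$ times the corresponding odds under $\nu$. So they tend to zero almost everywhere as $N\to\infty$. For each $n$, the sampling densities with $\Sigma\in\mathbf K$ have a common integrable bound. By dominated convergence, the expected mass on pattern 1 tends to one, uniformly over $\Sigma\in\mathbf K$ and $n\le N_1$. Choose $N$ so that these steps contribute at most one retraction.

*Step 6: consistency.* Let $\Sigma$ be faithful to $G_i$, whether or not it lies in $\mathbf K$. Steps 1 and 2 required of $\Gamma$ only that $\Gamma\ge d^2$. So for the prior already chosen, (7) holds on a compact neighborhood of $\Sigma$ for all sufficiently large $n$.

For $j<i$ we have $D_j(\Sigma)>0$. With chance tending to one, all pairs of index $j$ therefore violate the first condition for goodness. For $j>i$ we have $nD_{<j}(\hat\Sigma_n)\le nD(\hat\Sigma_n\|\Sigma)=O_P(1)$. With chance tending to one, all pairs of index $j$ therefore violate the second. By (7), the posterior concentrates on $G_i$. ⊣

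## 8 What Does a Simplicity Bias Achieve?

A penalty on edges does not make a method retraction efficient. Kelly and Mayo-Wilson (2010a) traced an extra retraction of the PC algorithm to a premature choice between equally simple models, and found that GES avoided it in their example. Theorem 1 shows that GES, exact BIC search and all regular Bayesians make premature choices of that kind, at a cost exponential in the number of variables. Stronger prior odds for sparse graphs do not help, and neither does ignoring small samples. The failure is invisible to analyses that replace the sample covariance by the true one.

Theorem 2 shows that this is an objection to a class of priors, and that conditioning can be reconciled with a polynomial bound. The cautious method of Proposition 1 deals with near ties by waiting. The Bayesian of Theorem 2 deals with them by preferences so strong that noise cannot overturn them. Those preferences need not reflect any insight into the truth, since a random ranking will do.

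Both theorems concern the worst case. The distributions in Theorem 1 are badly conditioned and the sample sizes are enormous, so it makes no prediction about how often flips occur in practice. The prior in Theorem 2 depends on the compact set, although its bound does not, and it is not offered as a practical tool. We have not settled whether some prior attains the benchmark $\binom d2$, whether one prior has a polynomial bound on all of $\mathbf P$, or whether the same separation holds for discrete networks.
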